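# First-Come-First-Served Recoverable Mutual Exclusion with Abortability and Optimal RMR Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-volatile main memory has motivated the study of locks that survive process crashes. Jayanti and Joshi gave an abortable Recoverable Mutual Exclusion (RME) algorithm that is First-Come-First-Served (FCFS). Its worst-case RMR complexity is logarithmic on DSM and Relaxed CC machines, and linear on Strict CC machines. Katzan and Morrison achieved sublogarithmic complexity by using fetch&add, but gave up FCFS. We show that FCFS can be kept.

Our algorithm is deterministic and satisfies all twelve properties of Jayanti and Joshi. It uses read, write, CAS and fetch&add on words of $w\ge c_0\log n$ bits, where $n$ is the number of processes and $c_0$ is a constant. On all three machines, a process incurs $O(\min(k,1+\log_w n))$ RMRs in a passage and $O(f+\min(k,1+\log_w n))$ RMRs in an attempt. Here $k$ is the point contention of the attempt and $f$ is the number of the process's crashes in it. The worst-case passage bound matches a known lower bound for DSM and Strict CC machines. Without fetch&add, the same guarantees hold with $\log n$ in place of $1+\log_w n$. The algorithm has no unbounded counters, but uses $O(n^2\log^2 n)$ words of memory.

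## 1 Introduction

When main memory is non-volatile (NVRAM), a crash destroys a process's registers and cache but leaves the shared variables intact. Golab and Ramaraju [16] formulated *Recoverable Mutual Exclusion* for this setting. A process may crash anywhere in the code of a lock, and the lock must keep working when the process restarts.

A process that crashes in the critical section (CS) keeps all others out until it returns, so waits can be long. Jayanti and Joshi [23] therefore asked that a waiting process be able to *abort*, and designed the first abortable RME algorithm. Their algorithm also serves processes in order of arrival. Katzan and Morrison [24] then gave a faster algorithm that does not. This paper shows that keeping the order of arrival costs only a constant factor in RMRs.

### 1.1 RMR complexity

The cost of a lock is measured in *remote memory references* (RMRs). On a *Distributed Shared Memory* (DSM) machine, each variable lies in the partition of one process, and an access by any other process is an RMR.

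On a *Cache-Coherent* (CC) machine, every operation is an RMR except a read of a cached variable, and a read leaves the variable in the reader's cache. On a *Strict* CC machine, every non-read operation evicts the variable from all caches. On a *Relaxed* CC machine, it does so only if it changes the value.

A *passage* lasts from when a process leaves the remainder section until it next returns there, possibly by crashing. An *attempt* is a sequence of passages that ends with the first return not caused by a crash.

### 1.2 Adaptive complexity

A process is *active* if it is outside the remainder section or has yet to recover from a crash. The *point contention* of an interval is the largest number of processes active at one time in it. As in [24], $k$ denotes the point contention of the attempt. For the first passage of an attempt, our bound also holds with the point contention of that passage alone. We do not claim this refinement for later passages.

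### 1.3 Our contribution

We give an abortable FCFS RME algorithm with passage complexity $O(\min(k,1+\log_w n))$ on DSM, Relaxed CC and Strict CC machines, for every word size $w\ge c_0\log n$. Each crash adds $O(1)$ RMRs to an attempt. For $w=\Theta(\log n)$, the worst-case passage complexity is $O(\log n/\log\log n)$. For $w=n^{\Omega(1)}$, it is $O(1)$.

To our knowledge, no earlier FCFS RME algorithm, abortable or not, has sublogarithmic worst-case complexity with single-word operations and individual process crashes.

Chan, Giakkoupis and Woelfel [8] proved that deterministic RME on $w$-bit words requires $\Omega(\min(\log_w n,\log n/\log\log n))$ RMRs per passage on DSM and Strict CC machines, whatever single-word operations are available. Our worst-case bound is therefore optimal on those machines.

A variant that uses only read, write and CAS has passage complexity $O(\min(k,\log n))$ on all three machines. This improves the $O(n)$ Strict CC bound of [23] with the same operations, and matches the $\Omega(\log n)$ lower bound for them [5].

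### 1.4 Comparison to the two earlier algorithms

| Algorithm | Operations besides read and write | Passage, DSM | Passage, Strict CC | FCFS | Bounded variables |
|---|---|---|---|---|---|
| Jayanti–Joshi [23] | CAS | $O(\min(k,\log n))$ | $O(n)$ | yes | no |
| Katzan–Morrison [24] | CAS, fetch&add | $O(\min(k,1+\log_w n))$ | as on DSM | no | yes |
| This paper | CAS, fetch&add | $O(\min(k,1+\log_w n))$ | as on DSM | yes | yes |
| This paper | CAS | $O(\min(k,\log n))$ | as on DSM | yes | yes |

Katzan and Morrison state starvation freedom for runs with finitely many crashes. Like Jayanti and Joshi, we need only finitely many crashes in each attempt.

Our algorithm pays in space. It uses $O(n^2\log^2 n)$ words, against $O(n)$ unbounded words in [23] and $O(nw\log_w n)$ words in [24].

### 1.5 Related Research

The first sublogarithmic RME algorithms [14, 21] are neither FCFS nor abortable, and a matching lower bound for standard operations appears in [10]. FCFS RME is known with $O(\log n)$ RMRs from CAS [22], and with $O(1)$ RMRs from a two-word operation [20]. Dhoked and Mittal [12] combine sublogarithmic complexity with FCFS order among requests whose recent past is free of crashes. Constant complexity is possible in the amortized sense [9], and when all processes crash together [15].

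Without crashes, Danek and Golab [11] showed that FCFS does not raise the RMR complexity of read/write locks. Jayanti [19] gave a logarithmic abortable lock, and Alon and Morrison [2] gave a sublogarithmic one for CC machines.

We use several known ideas:

- The division of a lock into a registry and a promote procedure comes from [22, 23, 24].
- Trees maintained by double refresh, with short paths under low contention, come from [1, 18, 19].
- Announcing oneself by fetch&add on a field of a word is used in [2, 13, 24].
- Round-robin helping [17], global rebuilding [26] and checkpointing of short blocks [6] are standard.
- Our cells combine bounded LL/SC constructions [3, 7], hazard pointers [25] and recoverable CAS [4].

The new part is the registry. It has tree nodes of large degree that any number of processes can update without waiting, and a relabeling scheme that keeps arrival times in a polynomial range however many processes abort.

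## 2 Specification of the problem

We use the specification of [23], adding a word size and the fetch&add (FAA) operation.

### 2.1 Algorithms and runs

There are $n\ge2$ asynchronous processes. Every shared variable is a $w$-bit word in NVRAM, and $w\ge c_0\log n$ for a sufficiently large absolute constant $c_0$. Logarithms are base 2. A normal step performs local computation and at most one operation on one variable. A crash step sends the process to the remainder, gives its registers arbitrary values and empties its cache.

Process $p$ has methods `try`, `exit` and `recover`. The methods `try` and `recover` return IN_CS or IN_REM, which sends $p$ to the CS or to the remainder. From the CS, $p$ calls `exit` and then returns to the remainder.

The *status* of $p$ is initially *good*. If $p$ crashes with good status in `try`, the CS, `exit` or `recover`, its status becomes *from-try*, *from-cs*, *from-exit* or *from-rem*, respectively. The status becomes good again when `recover` returns. In the remainder, $p$ may always call `recover`, and may call `try` if its status is good.

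The environment asks $p$ to abort by setting `AbortSignal[p]`. This variable lies in $p$'s partition, and the only operations on it are reads by $p$. Polling it therefore costs $O(1)$ RMRs in a passage.

An infinite run is *fair* if every active process eventually takes another step.

### 2.2 Desirable properties

"Bounded" means within a number of the process's own steps that does not depend on the run, provided that the process does not crash meanwhile.

**General properties.**

- **P1, Mutual Exclusion.** Two processes are never in the CS together.
- **P2, Bounded Exit.** `exit` is bounded.
- **P3, Weak Starvation Freedom.** In a fair run with finitely many crashes, no process stays in `try` forever.
- **P4, Starvation Freedom.** The same holds if each attempt contains finitely many crashes.
- **P5, FCFS.** There is a $b$ with the following property. Suppose $p$ takes $b$ consecutive normal steps in attempt $A$ before attempt $A'$ of $p'\neq p$ starts. Suppose also that, in $A$, $p$ gets no abort signal and does not later crash in `try`. Then $p'$ does not enter the CS in $A'$ before $p$ does in $A$.

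**Recovery related properties.**

- **P6, Critical Section Reentry.** After $p$ crashes in the CS, no other process enters the CS before $p$ does.
- **P7, Bounded Recovery to CS.** With status from-cs, `recover` is bounded and returns IN_CS.
- **P8, Bounded Recovery to Exit.** With status from-exit, `recover` is bounded.
- **P9, Fast Recovery to Remainder.** With status good or from-rem, `recover` is bounded by an absolute constant.
- **P10, Bounded Recovery to Remainder.** With status from-try, a call of `recover` that returns IN_REM is bounded.

**Abort related properties.**

- **P11, Bounded Abort.** Suppose $p$ is in `try`, or in `recover` with status from-try, and its abort signal stays true. Then $p$ reaches the CS or the remainder in a bounded number of steps.
- **P12, No Trivial Aborts.** If the abort signal is false from the start of `try` onwards and $p$ does not crash, then `try` does not return IN_REM.

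## 3 The Algorithm

Each process runs the *script* in Figure 1. The script uses a registry (Figure 2), which is built from tree nodes (Figure 3). Conditions are evaluated from left to right, and only as far as needed.

### 3.1 Checkpoints and cells

**Checkpoints.** The script, with all procedures expanded, is cut into *blocks* of at most one shared operation each. There are two exceptions: the wait at Line 3 is one block, and so is any code enclosed in ⟨ ⟩.

After each block, $p$ saves its $O(1)$ words of private state, including its position in the script. It writes them to the unused one of two buffers and then flips a selector. One register, `crashed`, is not saved.

The checkpoint is initially at the label `idle`. Each method begins by loading the checkpoint.

- `try` sets `crashed` to false and runs the script until it has saved a checkpoint at `cs` or, once more, at `idle`. It returns IN_CS or IN_REM accordingly.
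- `exit` runs the script from `cs` to `idle`.
- `recover` sets `crashed` to true. If the checkpoint is at neither label, it runs the script until it is at one. It then returns as `try` does.

A trip from `idle` back to `idle` is a *cycle*. An attempt starts and ends at `idle` and contains at most one cycle.

**Cells.** A *cell* $X$ goes through a sequence of *versions*. The last is *current* and the others are *obsolete*. Each version has a fixed value of at most $w/2$ bits, and two mutable words, `num` and `flag`, which start at 0.

- Reading $X$ returns the current value.
- `LL(X)` does the same and *links* the caller to the current version.
- `VL(X)` tells whether the linked version is current.
- `SC(X,a)` creates a new version with value $a$ if the linked version is current, and tells whether it did so.
- `X.num` and `X.flag` denote the words of the linked version. If that version is obsolete, the access may be skipped, and a skipped read returns 0.

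Unless noted otherwise, an operation uses the latest link to its cell made in the same procedure call. After any SC, successful or not, the linked version is obsolete.

The following procedure lets many processes cooperate on one write. It uses its caller's link to $S$.

```
put(S, X, a):  if LL(X) ≠ a and VL(S): SC(X, a)
```

### 3.2 Shared variables and their purpose

The algorithm has three modes, which determine a degree $d$.

| Mode | Used when | $d$ |
|---|---|---|
| CAS-only | FAA is unavailable | $2$ |
| long-word | $w\ge\log^3 n$ | $\max(2,\min(n,\lfloor w^{1/3}/3\rfloor))$ |
| short-word | $w<\log^3 n$ | $\max(2,\lfloor\sqrt{\log n}\rfloor)$ |

Let $D=d+1$ and $h=\lceil c_1\log_d n\rceil$. Let $L=\Theta(n(\log n+hd))$ bound the number of tasks in the server program of Section 3.3. Since $d\le n$, we have $n(n+2L)=O(c_1n^4)$. We can therefore fix the constant $c_1$ so that $d^h\ge n(n+2L)$.

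In CAS-only mode, $h=O(\log n)$. In the other modes, $h=O(1+\log_w n)$. In short-word mode, moreover, $d=O(h)$.

A *label* is an integer in $[0,n+2L)$. A *key* is a pair (label, process). Keys are ordered lexicographically and lie between $-\infty$ and $\infty$.

The variables are as follows. `Want[p]` is a plain word, initially false. The other named variables are cells, initially $\bot$.

- `Owner` names the process that owns the CS.
- `Go[p]` supplies $p$ with a new flag to wait on in each cycle.
- `Port[1..h]` are claimed by arriving processes. The *place* of a process is the index of its port, or $h+1$ if it got none.
- `Req[p]` holds $p$'s request. Its value is $\bot$, or $(j,\text{pending})$, or a *stamped* value $(j,\ell_0,\ell_1)$. Here $j$ is a place and $\ell_0,\ell_1$ are labels.
- `Want[p]` is cleared when $p$ starts to withdraw its request.
- `Clock` holds the state of a simulated sequential program, the *server*.
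- `Head` names the process that the server last found to be oldest.

There are also two trees, $T_0$ and $T_1$. Each has a spine of binary nodes $v_1,\dots,v_h$, with root $v_1$. The children of $v_j$ are *port leaf* $j$ and $v_{j+1}$. The node $v_{h+1}$ is the root of a *trie* of degree $d$ and height $h$, whose leaves are the keys in increasing order.

Subtrees that contain no key are omitted and treated as permanently empty leaves. The trie consists of binary nodes in CAS-only mode, and of *broad* nodes (Figure 3) otherwise.

For a stamped value $a=(j,\ell_0,\ell_1)$, let $\mathrm{leaf}_i(q,a)$ be port leaf $j$ of $T_i$ if $j\le h$, and trie leaf $(\ell_i,q)$ of $T_i$ otherwise. While `Req[q]` equals $a$, the request *occupies* this leaf, and the leaf's *content* is the key $(\ell_i,q)$. An unoccupied leaf has content $\infty$.

### 3.3 Description of the procedures

```
idle:
 1  LL(Go[p]); SC(Go[p], ⊥); LL(Go[p])
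 2  enqueue(); promote()
 3  if not crashed: wait till Go[p].flag = 1 or AbortSignal[p]
 4  dequeue(); promote()
 5  if Owner ≠ p: go to idle
cs:
 6  LL(Owner); SC(Owner, ⊥); promote(); go to idle

promote():  do twice:
 7    if LL(Owner) = ⊥:
 8        q ← find(); if q ≠ ⊥: LL(Go[q])
 9        if SC(Owner, q) and q ≠ ⊥: Go[q].flag ← 1
```

*Figure 1. The script of process $p$.*

**Understanding the script.** A process leaves the registry by the same route whether it was woken, aborted or crashed. It then checks whether it owns the CS. The SC at Line 9 is performed even when $q=\bot$. This defeats any delayed promoter that is about to give the CS to a departed process. Only a successful promoter writes a flag, which keeps the wait cheap on a Strict CC machine.

```
enqueue():
10  j ← 1
    while j ≤ h and not (LL(Port[j]) = ⊥ and SC(Port[j], p)): j ← j+1
11  Want[p] ← true; LL(Req[p]); SC(Req[p], (j, pending))
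12  stamp(p)
13  a ← Req[p]; climb(leaf_0(p,a)); climb(leaf_1(p,a))
14  σ ← LL(Clock); perform the server task of σ; SC(Clock, the next state)

dequeue():
15  Want[p] ← false
16  repeat a ← LL(Req[p]) until SC(Req[p], ⊥)
17  climb(leaf_0(p,a)); climb(leaf_1(p,a))
18  if j ≤ h: LL(Port[j]); SC(Port[j], ⊥)

stamp(q):
19  if LL(Req[q]) has the form (j', pending):
20      read (i,t) from Clock; ℓ_i ← n+L+t; ℓ_(1-i) ← n+t
        SC(Req[q], (j', ℓ_0, ℓ_1))

inspect(q):
21  if Want[q]: return Req[q]  else: return ⊥

find():
22  q ← Head; if q ≠ ⊥ and inspect(q) has a label equal to 0: return q
23  (i,t) ← LL(Clock); κ ← probe(root of T_i)
24  if κ is a key (ℓ,q) and inspect(q) has ℓ_i = ℓ and VL(Clock): return q
25  return ⊥

climb(leaf):
26  for each ancestor v of leaf, from the bottom up:
        refresh(v, the child of v on this path)
```

*Figure 2. The registry. Code for process $p$.*

**Understanding the server.** Aborts can leave arbitrarily large gaps between the arrival times of waiting processes. The server closes these gaps, so that a shallow trie suffices.

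The lifetime of version number $s\ge0$ of `Clock` is *tick* $s$. If $s=\varphi L+t$ with $0\le t<L$, the tick belongs to *phase* $\varphi$. `Clock` stores $i=\varphi\bmod2$, the number $t$, and the server's program counter and $O(1)$ registers of $O(\log n)$ bits.

During phase $\varphi$, `find` uses $T_i$, while the server prepares $T_{1-i}$ as follows.

- **S1.** For each process $q$, call `stamp(q)` and then set $a_q\leftarrow$ `inspect(q)`. *Select* this request if $a_q$ is stamped and has $\ell_i<n+L$.
- **S2.** Sort the selected requests by their keys $(\ell_i,q)$, using merge sort, and give them *ranks* $0,1,\dots$. If there is a request of rank 0, write its process to `Head`.
- **S3.** For each selected request, let $a'_q$ be $a_q$ with $\ell_{1-i}$ replaced by the rank. If $a'_q\ne a_q$, *relabel* the request by executing

  `if LL(Req[q]) = a_q and VL(Clock): SC(Req[q], a'_q)`.

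  Then ascend to the root from $\mathrm{leaf}_{1-i}(q,a_q)$, and again from $\mathrm{leaf}_{1-i}(q,a'_q)$, calling `advance(v)` $D$ times at each node $v$ on the way.
- **S4.** Idle until the phase ends.

Each tick has one *task*: a read, a write, one call of `stamp`, `inspect` or `advance`, one relabeling, or nothing. The server's arrays are cells. They and `Head` are written only by `put(Clock,·,·)`. Tasks use the link to `Clock` made at Line 14. The process that ends a tick has performed the whole task within that tick.

**Understanding leaves and binary nodes.** To `probe` a leaf, determine the process $q$ that could occupy it, from the leaf's key or by reading the port. Then read `Req[q]`. Return its key if it occupies the leaf. Return $\infty$ if it does not, or if the port was free. If a leaf's content is constant during a probe, the probe returns that content.

A binary node has one cell $S$, initially $\infty$.

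- `probe(v)` reads $S$.
- `advance(v)` performs `LL(S)`, probes both children, and tries to store the smaller result by SC.
- `refresh(v,c)` calls `advance(v)` twice.

For any node, the lifetime of version number $r\ge0$ of its cell $S$ is *round* $r$ of that node.

**Understanding broad nodes.** A broad node has children $0,\dots,d-1$. Its cell $S$ holds the round number $r$, one bit per child, and an estimate $m$ of the least key below the node. Initially $r$ and the bits are 0, and $m=\infty$. The estimate $-\infty$ means "unknown".

Round $r$ probes child $r\bmod d$ directly. Let $\mathrm{last}(c,r)$ be the largest integer $r'\le r$ with $r'\equiv c\pmod d$. News about other children arrives as *notes*. A note $(c,\rho,x)$ says that a probe of $c$, started after round $\rho$ began, gave the bit $x$.

Round $r$ belongs to *epoch* $\lfloor r/D\rfloor$. The node has three cells `B[0..2]`, indexed modulo 3. The notes of epoch $e$ go into the `num` word of a version of `B[e]` with value $e$, called the *buffer* of $e$. The initial versions are the buffers of epochs $-2,-1,0$.

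A buffer has a field for each tuple $(g,c,\rho\bmod D,x)$, where $g$ is a bit explained below. A nonzero field represents the note $(c,\rho,x)$.

- In long-word mode, $g$ is always 0 and a field has $\lceil\log(n+1)\rceil$ bits.
- In short-word mode, a field has one bit.

In either mode, the fields take at most $6d^2\log n$ or $6d^2$ bits respectively, and so fit in a word. Round numbers are stored modulo $6D$ and epoch numbers modulo 6. This suffices because the code compares only rounds of two consecutive epochs. We write the unreduced numbers.

```
advance(v):
27  (r, bits, m) ← LL(S); e ← ⌊r/D⌋
28  if r = eD: put(S, B[e+1], e+1)
29  LL(B[e-1]); LL(B[e]); read the notes in B[e-1].num and B[e].num
30  for each c having a note (c,ρ,x) with ρ > last(c,r):
        bits[c] ← x, for such a note with the largest ρ
31  bits[r mod d] ← [probe(child r mod d) ≠ ∞]
32  if all bits are 0: m ← ∞
    else: m ← probe(first child whose bit is 1); if m = ∞: m ← -∞
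33  SC(S, (r+1, bits, m))

report(v, c, g):
34* LL(E[g,c])
35  LL(B[0]); LL(B[1]); LL(B[2]); advance(v); ρ ← the round number in S
36* if g = 1 and not VL(G): return              // the caller's link to G
37* if not SC(E[g,c], ⊥): return
38  x ← [probe(child c) ≠ ∞]
39  ⟨if field (g, c, ρ mod D, x) of B[⌊ρ/D⌋].num is 0: add 1 to it by FAA⟩
40  advance(v); advance(v)

refresh(v, c), long-word mode:  report(v, c, 0)

refresh(v, c), short-word mode:
41  u ← not crashed
42  if u: LL(G); ⟨if not crashed: FAA(G.num, 1)⟩
43  g ← [not crashed]; report(v, c, g); report(v, c, g)
44  if u: ⟨if not crashed: FAA(G.num, -1)⟩
45  if u and crashed:
        LL(G); SC(G, ⊥); LL(G); call advance(v) D times; G.flag ← 1

probe(v):
46* LL(G); if not (G.flag = 1 and G.num = 0 and VL(G)): return -∞
47  return the component m of S
```

*Figure 3. A broad node $v$. Starred lines run only in short-word mode. $[P]$ is 1 if $P$ holds and 0 otherwise.*

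A note can arrive too late to be read. In that case so many rounds have passed that every child has been probed directly.

One-bit fields need more care, because two additions to a field would corrupt its neighbor. In short-word mode, the node therefore has cells `E[g,c]` that elect at most one writer for each field.

A loser cannot wait for the winner, so the node also has a *guard* cell $G$, whose initial version has `flag` equal to 1. The guard counts refreshes in progress, and the node answers "unknown" while the count is positive. The bit $g$ separates counted refreshes from uncounted ones.

A crash can spoil the count. Line 45 then replaces the counter and has all children probed. Later refreshes in the same cycle are uncounted, so a cycle pays for at most one such repair.

## 4 Proof of Correctness

We first state what the cells and the registry guarantee. From these two lemmas we derive P1–P12 and the RMR bounds. The lemmas themselves are proved in Sections 4.2 and 4.3.

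**Lemma 1 (Cells).** *Cells can be implemented from read, write and CAS, with $O(1)$ steps per operation, $O(1)$ words per cell and $O(n^2)$ further words, so that the following hold.*

1. *Each read, LL, VL and SC of the script takes effect atomically and once, despite crashes. Repeating a plain write after a crash has no further effect.*
2. *The words of a current version are accessed only through links to that version.*
3. *The words of every version of `Go[p]` lie in $p$'s partition.*

Thus a crash affects the script only by delaying it, by setting `crashed`, and by possibly repeating a block in ⟨ ⟩. The FAAs at Lines 42 and 44 are never repeated. Line 39 is treated in Section 4.3. Step counts below exclude the $O(1)$ extra steps caused by each crash.

Each cycle makes one *request*. The request is *live* from the SC at Line 11 until Line 15, and *present* from that SC until the successful SC at Line 16. Request $R$ *precedes* request $R'$ if the `enqueue` of $R$ ends before $R'$ becomes live, and its process has not crashed in that cycle up to that end.

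**Lemma 2 (Registry).**

- **G1.** *`find` takes $O(1)$ steps. The `enqueue` and `dequeue` of a request with place $j$ take $O(j)$ steps.*
- **G2.** *If `find` returns $q\ne\bot$, then $q$ has a request $R'$ that is live at some time during the call, such that no request preceding $R'$ is live when the call ends.*
- **G3.** *Suppose that every `enqueue` and `dequeue` that starts also ends, and that some request is live forever. Then there are a time $\tau$ and a process $q^*$, whose request is live forever, such that every completed `find` that starts after $\tau$ returns $q^*$. If there are finitely many requests, $\tau$ can be taken to be the end of the last `enqueue` or `dequeue`.*

A successful SC at Line 9 with $q\neq\bot$ is a *grant*. We attribute it to the request $R'$ given by G2.

**Lemma 3 (Grants).** *When a request of $q$ is granted, $q$ is in the cycle of that request, after Line 1 and before Line 5. The granter is linked to that cycle's version of `Go[q]`. `Owner` then equals $q$ until $q$ executes Line 6.*

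*Proof.* Let $\omega$ be the version of `Owner` that the grant replaces. It has value $\bot$ and is current from the granter's Line 7 until the grant. By G2, the request is live at some time in this period, before the granter links to `Go[q]`. So $q$ has executed Line 1 by that time, and starts the `promote` of Line 4 later.

If $q$ had finished that `promote` before the grant, it would have linked to $\omega$ and performed an SC, making $\omega$ obsolete. Hence $q$ has not reached Line 5, and `Go[q]` has not changed. Finally, `promote` replaces only versions with value $\bot$, and only the owner executes the SC at Line 6. ∎

**Lemma 4 (Mutual Exclusion and Critical Section Reentry).** *P1 and P6 hold.*

*Proof.* The checkpoint of $p$ reaches `cs` only after $p$ reads `Owner` $=p$. This value persists until Line 6. While $p$ is in the CS, its checkpoint is at `cs`. If $p$ crashes there, the checkpoint stays at `cs` until $p$ reenters the CS and calls `exit`. ∎

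**Lemma 5 (Exit, Recovery and Abort).** *P2 and P7–P12 hold.*

*Proof.* By G1, a cycle has $O(h)$ steps outside Line 3. The wait at Line 3 is not part of `exit`, is skipped by `recover`, and is ended by a lasting abort signal. This gives P2, P8, P10 and P11.

When `recover` is called with status from-cs, the checkpoint is at `cs`. When it is called with status good or from-rem, the checkpoint is at `idle`. In both cases it returns the corresponding answer in $O(1)$ steps, which gives P7 and P9.

Without a crash or an abort signal, $p$ passes Line 3 only after its flag is set. By Lemma 3, its current request has then been granted, so $p$ reads `Owner` $=p$ at Line 5. This gives P12. ∎

**Lemma 6 (First Come First Served).** *P5 holds.*

*Proof.* Choose $b=O(h)$ larger than the length of any call of `recover`, and larger than the number of steps `try` takes outside Line 3. Let $A$ and $A'$ be as in P5. We may assume that $p$ has not entered the CS in $A$ when $A'$ starts.

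The $b$ steps cannot belong to a call of `recover`, since that call would have ended $A$ or entered the CS. So they belong to `try`, and $p$ completed `enqueue` without crashing before $A'$ started. Its request $R$ thus precedes the request $R'$ of $A'$.

Process $p'$ enters the CS in $A'$ only after $R'$ is granted. By G2, $R$ is no longer live by then, so $p$ has passed Line 3. Since $p$ neither crashed in `try` nor received an abort signal, $R$ was granted first. Between the two grants `Owner` returns to $\bot$. By Lemma 3, this requires $p$ to execute Line 6, which it does only after entering the CS. ∎

**Lemma 7 (Starvation Freedom).** *P3 and P4 hold.*

*Proof.* It suffices to prove P4. In a fair run with finitely many crashes per attempt, every cycle either ends or waits forever at Line 3. Suppose some cycle waits forever. Its request is live forever, so G3 provides $\tau$ and $q^*$. The request of $q^*$ that is live forever is never granted, since otherwise the granter would set its flag and $q^*$ would reach Line 15.

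A successful SC at Line 9 whose link was made after $\tau$ would grant this request. Hence at most one SC at Line 9 succeeds after $\tau$, because a second would have been linked after the first. So there are finitely many grants. Each is followed by a release at Line 6, and after the last release `Owner` has value $\bot$ forever.

Some `promote` starts after both $\tau$ and the last release, if there is one. This is clear if there are infinitely many requests. Otherwise it holds because every release, `enqueue` and `dequeue` is followed by a `promote`.

Both iterations of this `promote` read $\bot$ and perform an SC. So some SC at Line 9 succeeds during each iteration. This gives two successes after $\tau$, a contradiction. ∎

### 4.1 RMR Complexity

**Lemma 8 (Ports).** *Suppose $p$ fails at ports $1,\dots,m$ during an interval $I$ that starts with its attempt and has point contention at most $k$. Then $m<2k$.*

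*Proof.* Call a cycle *new* if it starts in $I$. At most $k$ other cycles overlap $I$, and each claims at most one port. Call those ports *old*.

Let $N_j$ be the maximum, over times in $I$, of the number of unfinished new cycles that have failed at all ports below $j$. Then $k\ge N_1\ge\dots\ge N_{m+1}\ge1$. We show that $N_j>N_{j+1}$ for every port $j\le m$ that is not old. This gives $m\le k+(k-1)$.

Take a set $Z$ of cycles that attains $N_{j+1}$. For each cycle in $Z$, there is a moment during its try at port $j$ when another cycle holds that port. At the latest of these moments, all cycles in $Z$ are unfinished and have failed at all ports below $j$. The same is true of the holder, which is new and is not in $Z$. Thus $N_j\ge|Z|+1$. ∎

By Lemma 8 and G1, a cycle takes $O(\min(k,h))$ steps outside Line 3. We count all of them as RMRs.

On a DSM machine, Line 3 reads only local variables. On either CC machine, Lemma 1 shows that the only non-read operation on the flag during the wait is a write of 1. Once $p$ reads this value, the wait ends. So Line 3 costs $O(1)$ RMRs.

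A passage therefore costs $O(\min(k,h))$ RMRs, and an attempt with $f$ crashes costs $O(f+\min(k,h))$. For the first passage of an attempt, the interval $I$ can be taken inside the passage, so that passage's own point contention suffices.

As for space, each tree has $O(nL/d+h)$ internal nodes, and leaves need no storage. A node has $O(d)$ cells in short-word mode and $O(1)$ cells otherwise. With Lemma 1, the total is $O(n^2\log^2 n)$ words in every mode. Each cell value has at most $d+O(\log n)\le w/2$ bits.

### 4.2 Proof of Lemma 1

A *record* has words `num`, `flag`, `used` and `pos`. A cell is a word that holds a value and the address of a record. An address fits in $w/2$ bits, since the memory has size polynomial in $n$.

Each process has one *hazard word* for each occurrence of LL in the program text, and one more for SC. The program is not recursive, so this is enough, and there are $M=O(n)$ hazard words in all.

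- `LL(X)` reads $x$ from $X$, writes $x$'s record address to its hazard word, and reads $X$ again. If $X=x$, the operation takes effect at the second read. Otherwise it takes effect at the first read, and the link is *void*. It returns $x$'s value.
- Through a void link, VL and SC fail, and accesses to `num` and `flag` are skipped. This is correct because the linked version is obsolete.
- Through any other link, `VL(X)` tests whether $X=x$.
- Through such a link, `SC(X,a)` takes a free record $y$ from the caller's pool, clears its `num`, `flag` and `used`, and writes $y$ to the SC hazard word. It sets `used` to 1 in $x$'s record, and performs $\mathrm{CAS}(X,x,(a,y))$, ignoring the response. It reports success if it then finds $y$ in $X$ or, after that, finds `y.used` equal to 1. On success, $x$'s record takes $y$'s entry in the pool.

**Pools.** A pool has two halves of $2M$ entries each, one *working* and one *resting*. They exchange roles after every $M$ calls of SC that take a record.

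Call number $t$ of such a period, $0\le t<M$, takes $y$ from entry $t$ of the working half. It also reads hazard word number $t$. If that word names a record of the resting half whose entry is outside $[M,M+t)$, the call swaps that record with the one in entry $M+t$. To locate a record in $O(1)$ steps, the pool's owner keeps the record's entry number in `pos` and checks it against the pool.

At the end of a period, the first $M$ entries of the resting half hold no record that was seen in a hazard word during the period. So a record removed from a cell is reused only after a full scan of the hazard words, begun after the removal, has failed to see it.

**Correctness.** The hazard word of a non-void link is written before a moment at which its record is in the cell. The same is true of the hazard word for a record $y$ that is successfully installed. Neither record can therefore be reused while the hazard word names it. This gives item 2, and shows that $X=x$ holds exactly while the linked version is current.

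In particular, if a crash causes the CAS to be repeated, only its first execution can succeed. If that execution succeeds, then either $y$ is still in $X$, or the process that removed $y$ first set `y.used`. If it fails, $y$ is never installed and neither test passes. So SC reports its outcome correctly.

A repeated read counts at its last execution. Every plain write either goes to a word that no other process can write at that time, or writes 1 to a word in which others can then write only 1. Repeating it changes nothing. This gives item 1.

For item 3, only $p$ performs SC on `Go[p]`. It uses a separate pool for this cell, located with the cell's initial record in $p$'s partition. All pools together take $O(n^2)$ words. ∎

### 4.3 Proof of Lemma 2

**Lemma 9 (Cooperative writes).** *Let $X$ be changed only by calls `put(S,X,·)`. Suppose each version of $S$ prescribes at most one such call, which a process makes before trying to replace that version. If a version prescribes `put(S,X,a)`, then $X$ has value $a$ when the version is replaced. At most one SC succeeds on the version's behalf, and it does so while the version is current.*

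*Proof.* Use induction on the versions of $S$. While the given version is current, only its own calls can change $X$. The process that replaces the version either sees $X=a$ or performs an SC on $X$. In both cases $X=a$ afterwards.

A call that reaches its SC has linked to a value other than $a$ while the given version of $S$ was current. It has therefore linked to the version of $X$ that was current at the start of this period. That version is obsolete by the end of the period. ∎

Lemma 9 shows that the server's reads and writes behave sequentially. It also shows that the buffer of epoch $e$ is created in round $(e-1)D$, unless it is initial, and is replaced in round $(e+2)D$. So the call of `advance` that ends a round of epoch $e$ reads the buffers of $e-1$ and $e$.

**Current buffers hold only genuine notes.** Consider a report whose round $\rho$ is in epoch $e$. It links to `B[e]` before reading $\rho$, so it links to the buffer of $e$ or to an earlier version. An earlier version is obsolete by Line 39. Thus a current buffer receives only notes of its own epoch.

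No field of a current buffer overflows. In long-word mode, the test at Line 39 lets each process add to a field at most once, even if the block is repeated. In short-word mode, consider two reports that succeed at Line 37 on the same `E[g,c]`. The later one executes Line 34 after the earlier one's Line 37, and then calls `advance`. So it reads a larger $\rho$. Each field therefore has at most one writer, which adds at most once.

**Freshness.** Consider the version of $S$ written at the end of round $r$ of a broad node. The *date* of child $c$ in this version is the maximum of $\mathrm{last}(c,r)$ and the numbers $\rho$ of the notes for $c$ that its writer read.

A node $v$ is *fresh for* $(c,\tau)$ if its current version of $S$ was written at the end of a round that began after time $\tau$. For a broad node, we also require that the date of $c$ be a round that began after $\tau$.

**Lemma 10 (Freshness).**

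1. *In a broad node, dates never decrease. If the date of $c$ is $\rho\ge0$, then `bits[c]` comes from a probe of $c$ that started after round $\rho$ began.*
2. *A node that is fresh for $(c,\tau)$ remains so.*
3. *A new round begins during every call of `advance`. Once $D$ rounds have begun after $\tau$, the node is fresh for $(c,\tau)$ for every child $c$. For a binary node, two rounds suffice.*

*Proof.* Consider the writer that ends round $r$ of epoch $e$. A note with $\rho>\mathrm{last}(c,r)$ has $\rho>r-d$, so it belongs to epoch $e-1$ or $e$. If an earlier writer read such a note, this writer reads it too. Hence dates do not decrease.

If the writer reads such a note, Line 30 takes the bit from a note whose round is the date. Otherwise no writer has applied a note for $c$ since round $\mathrm{last}(c,r)$. The bit then comes from Line 31 in that round, provided that $\mathrm{last}(c,r)\ge0$. This proves item 1, and item 2 follows.

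A call of `advance` performs an LL and an SC on $S$, so some SC on $S$ succeeds during it. If $D$ rounds have begun after $\tau$, then $d$ consecutive rounds have both begun and ended after $\tau$. Together they probe every child at Line 31. The claim for binary nodes is immediate. ∎

**Lemma 11 (Reports).** *If a call `report(v,c,g)` starts after $\tau$ and completes Line 40, then $v$ is fresh for $(c,\tau)$ when it returns.*

*Proof.* The round $\rho$ read at Line 35 began after $\tau$, because of the preceding `advance`. Let $e$ be its epoch. There are three cases.

If the call linked to a version earlier than the buffer of $e$, then rounds $(e-1)D+1,\dots,eD$ began after $\tau$. Lemma 10(3) applies.

If the buffer of $e$ is replaced before the call returns, then rounds $\rho,\dots,(e+2)D$ began after $\tau$. Again Lemma 10(3) applies.

Otherwise the note is in the current buffer of $e$ after Line 39. Some round both begins and ends during Line 40, and this round belongs to epoch $e$ or $e+1$. Its writer reads the note, so the date of $c$ becomes at least $\rho$. ∎

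**Lemma 12 (Refreshes).** *Let a call `refresh(v,c)` start after $\tau$.*

1. *Suppose the call ends before any crash of its process in that cycle. Then every `probe(v)` that starts after it ends either returns $-\infty$ or reads $S$ while $v$ is fresh for $(c,\tau)$.*
2. *Suppose there are finitely many refreshes of $v$, and all of them end. After the last one ends, $v$ is fresh for $(c,\tau)$, and no probe of $v$ that starts later returns at Line 46.*

*Proof.* For binary nodes, and in long-word mode, $v$ is fresh when the call returns, by Lemmas 10 and 11. So consider a broad node in short-word mode. We use two observations.

(a) Suppose both reports of the call reach Line 37. Then some SC on `E[g,c]` succeeds during each of them, and the second of these was linked after the first succeeded. So, before the call returns, some report with the same $g$ and $c$ starts after $\tau$ and succeeds at Line 37. Call it the *winner*.

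(b) While a version of $G$ is current, its `num` equals the number of refreshes that have incremented it and have not decremented it. Indeed, a decrement is executed only if the matching increment was. A refresh that increments and omits its decrement executes Line 45, which makes the version obsolete. In particular, the count is at most $n$.

For item 1, let the probe pass Line 46 with version $\gamma$ of $G$. Suppose first that $\gamma$ was created after $\tau$. The process that set its flag linked to it and then called `advance` $D$ times, so $v$ is fresh.

Otherwise $\gamma$ is current from $\tau$ until the probe's VL. The given call has $g=1$, and both of its reports pass Line 36. By (a), there is a winner before the probe starts. The winner also passed Line 36, so its refresh incremented $\gamma$'s counter. The probe read 0 from this counter. By (b), that refresh had executed its decrement, so the winner had returned. Lemma 11 shows that $v$ is fresh.

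For item 2, suppose first that $G$ changes after $\tau$. The refresh that changes it then calls `advance` $D$ times, which makes $v$ fresh. If $G$ does not change after $\tau$, both reports of the given call reach Line 37. The winner eventually returns, and Lemma 11 applies.

Finally, consider the last version of $G$. Its flag is 1, either initially or because its creator links to it and sets the flag. Its counter is 0 by (b). ∎

An *ascent* is a call of `climb`, or one of the server's walks from a leaf to the root in S3. It *leaves* its leaf when it starts, and leaves a node when it finishes its work there. It is *reliable* if it is the server's, or if it ends before any crash of its process in that cycle.

If a server ascent leaves $c$ at time $\tau$, then the parent is fresh for $(c,\tau)$ when the ascent leaves the parent. This follows from Lemma 10(3), since each of the $D$ ticks contains a full call of `advance`.

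**Lemma 13 (Trees).**

1. *Suppose a leaf has content $\kappa\ne\infty$ throughout $[\tau,\tau']$, and a reliable ascent from it starts after $\tau$. Then every probe of the root that starts after the ascent ends, and ends by $\tau'$, returns at most $\kappa$.*
2. *Suppose a tree has finitely many ascents, and all of them end. Suppose also that each leaf whose content ever changes has an ascent that starts after its last change. Then every probe of the root that starts after all ascents end returns the least content of a leaf.*

*Proof.* For item 1, we show by induction along the path that a probe of a node returns at most $\kappa$ if it starts after the ascent leaves that node and ends by $\tau'$. This holds at the leaf.

Let the ascent leave $c$ at $\tau_c$, and consider such a probe of $c$'s parent $v$. By Lemma 12(1) or the remark above, it returns $-\infty$ or reads $S$ while $v$ is fresh for $(c,\tau_c)$. In the latter case, the induction hypothesis applies to the probes of $c$ on which that version of $S$ is based. If $v$ is binary, its value is therefore at most $\kappa$.

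If $v$ is broad, then `bits[c]` is 1, so Line 32 probed a child $c'\le c$. If $c'=c$, the result is at most $\kappa$. If $c'<c$, then $m$ is either $-\infty$ or the key of a leaf below $c'$. Both are smaller than $\kappa$.

For item 2, call a node or leaf *untouched* if no ascent visits it. Every probe of an untouched node or leaf returns $\infty$, by induction on height. For any other $v$, let $\tau_v$ be the last time an ascent leaves $v$. We show by induction that probes of $v$ starting after $\tau_v$ return the least content below $v$. For leaves, this follows from the hypothesis.

For each touched child $c$ of $v$, the ascent that leaves $c$ at $\tau_c$ continues to $v$. By Lemma 12(2) or the remark above, $v$ is fresh for $(c,\tau_c)$ after $\tau_v$. Also, probes of $v$ that start after $\tau_v$ do not return at Line 46.

Every version of $S$ that is current after $\tau_v$ is thus based only on probes that returned the correct minimum of a child. For a binary node, the claim follows at once. For a broad node, the bits identify exactly the nonempty children, and the first of these contains the minimum. ∎

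The *stamp* of a request is the number of the tick in which the successful call of `stamp` for it read `Clock`. This read follows the moment at which the request became live. Only `stamp` replaces a pending value, so a request is stamped by the end of any call of `stamp` that finds it pending.

Line 14 ensures that a tick ends after a request is stamped and before its `enqueue` ends. So different requests of one process have different stamps. Call one request *older* than another if its pair (stamp, process) is lexicographically smaller. If $R$ precedes $R'$, then $R$ is older than $R'$.

We also need the following fact: *a request returned by `inspect` is live at some time during that call.* Indeed, the request had not reached Line 15 when `Want` was read, and it had become live when `Req` was read.

**Lemma 14 (Labels).** *The following hold for each phase $\varphi$, with $i=\varphi\bmod 2$.*

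1. *Let a request with stamp $s$ be live at some time in phase $\varphi$. While it is present and stamped in this phase, its label $\ell_i$ is $n+s-(\varphi-1)L$ if $s\ge(\varphi-1)L$, and is its rank in phase $\varphi-1$ otherwise. Of two such requests, the older has the smaller key in $T_i$.*
2. *Every request selected in phase $\varphi$ is live at some time in the phase and has stamp less than $\varphi L$. Every request with stamp less than $\varphi L$ that is still live at the end of S1 is selected.*
3. *For each request selected in phase $\varphi$, at most one relabeling SC of this phase succeeds. It acts on that request, within the tick of its task. If the request is still present when the server has dealt with it in S3, its label $\ell_{1-i}$ is its rank.*

*Proof.* Use induction on $\varphi$.

*Item 1.* Relabelings of earlier phases cannot succeed in this phase, and those of this phase preserve $\ell_i$. If $s\ge(\varphi-1)L$, the request was not selected in an earlier phase. So $\ell_i$ has the value assigned at Line 20, which is the stated one.

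If $s<(\varphi-1)L$, the request was live throughout phase $\varphi-1$. It was therefore selected in that phase and received its rank.

Ranks follow age, by items 1 and 2 for phase $\varphi-1$, and they are less than $n$. The other labels are at least $n$ and increase with the stamp. This proves the claim about keys.

*Item 2.* A selected request is live at some time during its inspection. By item 1, its label $\ell_i$ is less than $n+L$ exactly when its stamp is less than $\varphi L$.

Conversely, a request with such a stamp became live before the phase began. If it stays live through S1, it is stamped by the end of the server's call of `stamp`. It is then inspected and selected.

*Item 3.* We may assume $a'_q\ne a_q$. A later request of $q$ that is stamped during this phase has $\ell_i\ge n+L$, so its value differs from $a_q$. Hence, from the inspection to the end of the relabeling tick, the only version of `Req[q]` with value $a_q$ is the inspected one.

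Every process that passes both tests of the task is linked to that version. The process that ends the tick finds the version obsolete or makes it so. Only the relabeling, or Line 16, can replace it. ∎

**Proof of G1.** A request that stops being live in phase $\varphi$ is not selected in any later phase. By Lemma 14(3), at most one relabeling succeeds on it after Line 15. So Line 16 makes at most two iterations. The SCs at Lines 11 and 18 succeed, because no other process replaces those values.

Each of `probe`, `advance`, `report`, `find` and the server tasks takes $O(1)$ steps. So does `refresh`, apart from Line 45. A climb visits $j$ nodes if the place $j$ is at most $h$, and $2h$ nodes if $j=h+1$.

The body of Line 45 runs only if `crashed` turns from false to true during that refresh. This happens at most once in a cycle, and only matters in short-word mode with $j=h+1$. The cost is then $O(d)=O(h)$. ∎

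**Proof of G2.** Let $R'$ be the request returned by the last `inspect` of the call. It is live at some time during the call. Suppose that $R$ precedes $R'$ and is live when the call ends. Then $R$ is older than $R'$.

If the call returns at Line 22, then $R'$ has received rank 0 in some phase $\varphi$, since Line 20 never assigns the label 0. Both stamps are less than $\varphi L$, and $R$ was live at the end of S1 in that phase. By Lemma 14, $R$ was selected with a smaller key than $R'$, a contradiction.

If the call returns at Line 24, then Lines 23–24 lie within one tick, of a phase with parity $i$. The `enqueue` of $R$ ended before the VL at Line 24, and `Clock` changed during its Line 14. That change must precede the LL at Line 23. So the climbs at Line 13 for $R$ ended before that LL.

Consider the last time before this LL at which $R$'s label $\ell_i$ was set or changed.

- If it was set by `stamp`, then Line 13 afterwards made a reliable ascent from the leaf that $R$ occupies in $T_i$.
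- If it was changed by a relabeling, this happened in an earlier phase. The server completed an ascent from that leaf in the same phase.

The leaf's content stays equal to $R$'s key until the VL. By Lemma 13(1), $\kappa$ is at most this key. By Lemma 14(1), this key is less than the key of $R'$, which is $\kappa$. This is a contradiction. ∎

**Proof of G3.** Let $R^*$ be the oldest request that is live forever, and let $q^*$ be its process.

Suppose there are infinitely many requests. By Line 14, there are infinitely many phases. Only finitely many requests are older than $R^*$, and each of them stops being live. By Lemma 14, $R^*$ has rank 0 in all sufficiently late phases. From some time on, `Head` equals $q^*$ and $R^*$ has a label 0, so Line 22 returns $q^*$.

Now suppose there are finitely many requests, and let $\tau$ be the end of the last `enqueue` or `dequeue`. After $\tau$, `Clock` is constant, say with parity $i$, and the present requests are exactly those that are live forever. Consider a `find` that starts after $\tau$.

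If it returns at Line 22, the request it found once had rank 0. As in the proof of G2, no older request can still be live. So this request is $R^*$.

Otherwise it probes $T_i$. All ascents in $T_i$ ended by $\tau$, since the server's ascents in $T_i$ belong to earlier phases. The last change of any leaf's content is a stamping, a relabeling or a removal. It is followed by an ascent from that leaf at Line 13, in S3 or at Line 17, respectively.

By Lemma 13(2), the probe returns the least key of a present request. By Lemma 14(1), this is the key of $R^*$. The tests at Line 24 pass, and the call returns $q^*$. ∎

### 4.4 Main theorem

Lemmas 4–7 and Section 4.1, together with the values of $h$ from Section 3.2, give our result.

**Theorem 1.** *There is a constant $c_0$ such that the following holds for all $n\ge2$ and $w\ge c_0\log n$. The algorithm of Section 3 is a deterministic abortable RME algorithm for $n$ processes that satisfies P1–P12, including FCFS. It uses $O(n^2\log^2 n)$ words of $w$ bits, and the operations read, write, CAS and FAA.*

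*Consider an attempt with point contention $k$ in which the process crashes $f$ times. On DSM, Relaxed CC and Strict CC machines, the process incurs*

$$O(\min(k,\,1+\log_w n))$$

*RMRs in each passage of the attempt, and*

$$O(f+\min(k,\,1+\log_w n))$$

*RMRs in the whole attempt. In CAS-only mode, the algorithm does not use FAA, and the same statements hold with $\log n$ in place of $1+\log_w n$.*
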